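\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Encoders Pay Once, Decoders Pay at Every Layer: The Lipschitz Constant of Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Lipschitz Constant of Deep Transformers}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case Lipschitz constant of a whole softmax transformer in terms of its depth $L$, context length $N$, logit bound $\beta$ and residual step, up to an absolute constant in the per-layer gain. With unit step, the Euclidean constant is $\Theta(\beta)^L\min\{\sqrt N,e^{\beta}\}$ without a mask and $\Theta(\beta)^L\min\{\sqrt N,e^{\beta L}\}$ with the causal mask. The two architectures agree at depth one and separate at every larger depth. At a given input, we bound the Jacobian of the model by one $N\times N$ matrix built from its attention maps, and we show that the maps allow no better bound, up to constants of the same kind. For the mean-field transformer equation, we replace the usual stability constant, which is doubly exponential in $\beta$, by a singly exponential one. Under the causal mask the double exponential really occurs. Finally, for $\beta=\gamma\log N$, we find the exact threshold for robustness to a replaced token and for the validity of the infinite-context limit: $\gamma=1/2$ for encoders of any fixed depth, and $\gamma=1/(2L)$ for decoders.
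\end{abstract}

\section{Introduction}

Lipschitz bounds for self-attention are meant to control entire models. The known bounds \cite{kim,castin,yudin,emadi} concern one block, and they are passed to the model by multiplication. Yudin et al.~\cite{yudin} showed that the attention map governs the local constant of a block, and they regularize the maps in order to lower the constant of the network. This leaves two questions. How large can the Lipschitz constant of a deep transformer be, and what do its attention maps tell us about it?

We answer both with matching upper and lower bounds. A block enlarges a perturbation in two ways. It amplifies the perturbation of a token by a factor of order $\beta$, and it copies that perturbation to as many as $e^{2\beta}$ times more tokens. Amplification compounds with depth. Whether copying compounds depends on the mask.

Our results are the following.
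\begin{itemize}
\item We compute the largest spectral norm of a product of $r$ attention maps with logits in $[-\beta,\beta]$. It is $\cosh\beta$ without a mask and $(1+e^\beta)^r$ with the causal mask (Theorem~\ref{th:products}).
\item We bound the Jacobian of the whole model by a weighted attention rollout, and prove a converse for every collection of attention maps (Theorem~\ref{th:local}).
\item We determine the worst-case Lipschitz constant of encoders and decoders for all depths, lengths and residual steps (Theorem~\ref{th:main}, the main result). A single weight-tied block in dimension four is nearly extremal for both masks (Proposition~\ref{prop:plain}).
\item We prove that the stability constant of the continuous-depth model is singly exponential in $\beta$ without a mask and doubly exponential with the causal mask (Theorem~\ref{th:flow}).
\item We locate the context length beyond which no single token matters and the infinite-context limit is accurate. It is $e^{(2+o(1))\beta}$ for encoders and $e^{(2+o(1))\beta L}$ for decoders (Theorem~\ref{th:context}).
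\end{itemize}

\section{Related Work}

Kim et al.~\cite{kim} computed the Jacobian of dot-product attention and showed that it is unbounded. For tokens in a ball, Castin et al.~\cite{castin} proved that the constant of one head grows like $\sqrt N$ until it saturates at a level exponential in $\beta$. They obtained similar bounds with and without a mask. Their extremal input consists of two very unequal clusters, and our lower bounds iterate this idea. Yudin et al.~\cite{yudin} brought the attention map and the softmax Jacobian into the bound for one head. Emadi~\cite{emadi} gave bounds for complete blocks that are free of $N$ when the norm is a maximum over tokens.

Products of attention maps were introduced as an interpretation tool, called attention rollout, by Abnar and Zuidema~\cite{abnar}. Barbero et al.~\cite{glasses,sinks} bounded token-to-token derivatives by such products, treating the attention weights as independent of the tokens. Theorem~\ref{th:local} removes that assumption and adds a converse. Causal attention has been related to the Ces\`aro and Hardy operators in \cite{chowdhury,huan}. Hardy inequalities for nonlinear means are studied in \cite{pales}.

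In the mean-field theory of transformers \cite{geshkovski}, stability is usually obtained from Dobrushin's argument. Its growth rate is the Lipschitz constant of the velocity field, which is itself exponential in $\beta$. Accordingly, Bruno et al.~\cite{bruno} let $\beta$ diverge sufficiently slowly with $N$. Chen et al.~\cite{chaos} proved the sampling rate $N^{-1/2}$ for deep unmasked models, with a constant obtained from Gr\"onwall's lemma. For Gaussian-kernel attention, Ganguly and Sengupta~\cite{ganguly} reach $\beta$ of order $\log N$ for particular initial laws. Causal dynamics are studied in \cite{karagodin,duerinckx}. Hahn~\cite{hahn} showed that one token has influence $O(1/N)$ on a fixed unmasked transformer. Long-context models scale their logits like $\log N$ \cite{critical}, so the dependence of all these constants on $\beta$ decides whether the estimates apply to them.

\section{Notation and Background}

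We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. An input is a sequence $X=(x_1,\dots,x_N)$ in $\R^D$, with norm $\|X\|_{(p)}=(\sum_i|x_i|^p)^{1/p}$. The case $p=2$ is the Frobenius norm. We denote by $\Lip_p(F)$ the Lipschitz constant of a map $F$ in this norm, by $\cJ_F(X)$ its Jacobian, and by $\|\cdot\|_p$ the induced operator norms. Inequalities between vectors or matrices are entrywise. In products, later layers stand on the left. The letter $C$ denotes absolute constants.

Token $i$ sees the set $S_i=[N]$ in an \emph{encoder} and $S_i=[i]$ in a \emph{decoder}. Throughout, $\beta\geqslant1$, $\tau>0$ and
\[
\kappa=e^{2\beta}.
\]

\begin{definition}\label{def:class}
A block maps $X$ to the sequence
\begin{equation}\label{eq:block}
x_i+\tau\, m(x_i)+\tau\sum_{h=1}^H w_h\sum_{j\in S_i}P^h_{ij}\,v_h(x_j),\qquad
P^h_{ij}=\frac{e^{\beta\langle q_h(x_i),k_h(x_j)\rangle}}{\sum_{n\in S_i}e^{\beta\langle q_h(x_i),k_h(x_n)\rangle}},
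\end{equation}
with $P^h_{ij}=0$ for $j\notin S_i$. The maps $m,q_h,k_h,v_h$ are $1$-Lipschitz, the last three take values in Euclidean unit balls, and $w$ is a probability vector. For a given mask, $\cT(\beta,\tau,L)$ is the set of all compositions of $L$ blocks, with any dimensions and any numbers of heads.
\end{definition}

Every pre-norm transformer with a bounded Lipschitz normalization has this form after a rescaling of the residual stream. Its attention and MLP sublayers count as separate blocks. In the notation of \cite{castin,yudin}, one may take $\beta=R^2\max_h\|A_h\|_2$, where $R$ bounds the normalized tokens and $A_h=W^Q_h(W^K_h)^\top/\sqrt d$. The step $\tau$ collects the norms of the remaining weights and the Lipschitz constant of the normalization. The upper bounds in Theorems~\ref{th:local} and~\ref{th:main} hold, with the same proofs, if $q_h$ and $k_h$ also depend on the position, as they do with rotary embeddings.

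Consider one head, and put $\bar v_i=\sum_jP_{ij}v_j$. Along any variation of the queries, keys and values we have, as in \cite{kim},
\begin{equation}\label{eq:derivative}
\dot{\bar v}_i=\sum_jP_{ij}\Big[\dot v_j+\beta\,(v_j-\bar v_i)\big(\langle\dot q_i,k_j\rangle+\langle q_i,\dot k_j\rangle\big)\Big].
\end{equation}

\section{Spectral properties of products of attention maps}

We begin with the linear problem behind the later results.

\begin{definition}
A row-stochastic $N\times N$ matrix $P$ is \emph{admissible} if row $i$ is supported on $S_i$ and $P_{ij}\leqslant\kappa P_{in}$ for all $j,n\in S_i$.
\end{definition}

These are exactly the attention maps with logits in $[-\beta,\beta]$. They form a convex set, so we may average them over heads. Recall Hardy's inequality \cite[Theorem~326]{hlp}: the uniform causal map $P_{ij}=1/i$ has norm at most $p'=p/(p-1)$, and this constant is optimal. For $1<p<\infty$, let $\chi_p$ be the unique solution $\chi>1$ of
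\begin{equation}\label{eq:chi}
(p-1)\chi^p-p\chi^{p-1}+1=\kappa .
\end{equation}
Thus $\chi_2=1+e^\beta$, and setting $\kappa=1$ would give back $p'$.

\begin{theorem}\label{th:products}
Let $r\geqslant1$ and $1<p<\infty$. Take suprema over all $N$ and all admissible $P_1,\dots,P_r$. For encoders,
\[
\sup\|P_r\cdots P_1\|_p\leqslant\kappa^{1/p},\qquad \sup\|P_r\cdots P_1\|_2=\cosh\beta .
\]
For decoders,
\[
\sup\|P_r\cdots P_1\|_p=\chi_p^{\,r},\qquad \sup\|P_r\cdots P_1\|_2=(1+e^\beta)^r .
\]
Moreover, $\chi_p\leqslant3\kappa^{1/p}$ for $p\geqslant2$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:products}.
\end{proof}

\subsection{Why does the mask matter?}

Every entry of an encoder map is at most $\kappa/N$. Further stochastic factors only average the rows, so the same bound holds for the product. In a decoder, the first $s$ tokens can take half of the attention of the first $\kappa s$ tokens. At the next layer, those can take half of the attention of the first $\kappa^2s$ tokens, and so on. This suggests defining the \emph{reach} of $r$ layers by $n_0=1$ and, for $r\geqslant1$,
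\begin{equation}\label{eq:reach}
n_r=\begin{cases}\min\{N,\kappa\}&\text{for encoders},\\ \min\{N,\kappa^r\}&\text{for decoders}.\end{cases}
\end{equation}
Any stochastic matrix has norm at most $N^{1/p}$. Hence Theorem~\ref{th:products} gives, for both masks,
\begin{equation}\label{eq:words}
\|P_r\cdots P_1\|_p\leqslant3^r\,n_r^{1/p}\qquad(2\leqslant p<\infty).
\end{equation}

\section{A sharp local bound for the Jacobian of the whole model}

For a stochastic matrix $P$, define the nonnegative matrix $\cG(P)$ by
\[
(\cG(P)u)_i=\sum_jP_{ij}(1-P_{ij})(u_i+u_j).
\]
The coefficients $P_{ij}(1-P_{ij})$ are the diagonal entries of the softmax Jacobian of row $i$, whose spectrum is studied in \cite{yudin}. Given the attention maps $P^{\ell,h}$ of a forward pass and a number $c>0$, define the \emph{weighted rollout}
\[
\cR_c=\prod_{\ell=1}^L\Big(I+c\,\tau\sum_hw^\ell_h\big(I+P^{\ell,h}+\beta\,\cG(P^{\ell,h})\big)\Big).
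\]

\begin{theorem}\label{th:local}
Let $F\in\cT(\beta,\tau,L)$ and $1\leqslant p\leqslant\infty$, and form $\cR_c$ from the attention maps of $F$ at an input $X$.
\begin{enumerate}
\item[(i)] If the maps in \eqref{eq:block} are differentiable at the hidden states of $X$, then
\[
\|\partial F(X)_i/\partial x_j\|_2\leqslant(\cR_2)_{ij}\quad\text{and}\quad\|\cJ_F(X)\|_p\leqslant\|\cR_2\|_p .
\]
\item[(ii)] There are $\tilde F\in\cT(2\beta,\tau,L)$ and an input $\tilde X$, with the same head weights and exactly the same attention maps, such that $\|\cJ_{\tilde F}(\tilde X)\|_p\geqslant\|\cR_{1/2}\|_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:local}.
\end{proof}

So, up to the value of $c$, the weighted rollout is the best bound in terms of $\beta$, $\tau$ and the attention maps. Applying it to a vector costs $O(LHN^2)$ operations, whatever the width.

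\begin{remark}\label{rem:regularizer}
The theorem identifies a statistic that controls the entire model:
\begin{equation}\label{eq:collision}
\|\cJ_F(X)\|_2\leqslant(1+8\tau\beta)^L\,\sqrt N\,\max_{\ell,h,i}\|P^{\ell,h}_{i,:}\|_2 .
\end{equation}
Indeed, $\cG(P)\leqslant I+P$, so each factor of $\cR_2$ is at most $I+4\tau\beta(I+\sum_hw_hP^h)$. Expand the product and apply \eqref{eq:firstfactor} from Appendix~\ref{app:products}. The identity terms are covered because $\sqrt N\|P_{i,:}\|_2\geqslant1$. In particular, if no attention weight exceeds $1/s$, the factor $\sqrt{N/s}$ is paid once for the whole network.

A small softmax Jacobian does not give such control. If all rows in one layer concentrate on a common sink token, then $\cG$ nearly vanishes there, yet $\|\cR_{1/2}\|_2$ is at least about $\tau\sqrt N/2$. Of the two regimes that the regularizer of \cite{yudin} can promote, nearly uniform and nearly categorical, only the first guarantees a bound free of $N$.
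\end{remark}

\section{The Lipschitz constant of a deep transformer}

Let $\Lambda_p$ be the supremum of $\Lip_p(F)$ over $F\in\cT(\beta,\tau,L)$, on inputs of length $N$. With the reach $n_r$ from \eqref{eq:reach}, put
\[
\Sigma_\kappa(c)=\sum_{r=0}^L\binom Lr(c\,\tau\beta)^r\,n_r^{1/p}.
\]

\begin{theorem}\label{th:main}
For both masks and all $L\geqslant1$, $N\geqslant2$, $\beta\geqslant1$, $\tau>0$ and $2\leqslant p<\infty$,
\[
\tfrac12\,\Sigma_\kappa(1/128)\leqslant\Lambda_p\leqslant\Sigma_\kappa(11).
\]
In particular, for $\tau=1$,
\[
\Lambda_2=\Theta(\beta)^L\cdot\begin{cases}\min\{\sqrt N,\,e^{\beta}\}&\text{for encoders},\\ \min\{\sqrt N,\,e^{\beta L}\}&\text{for decoders},\end{cases}
\]
where $\Theta(\beta)$ stands for a number between $\beta/256$ and $12\beta$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

For encoders the sum equals $1+((1+c\tau\beta)^L-1)\min\{N,\kappa\}^{1/p}$. For decoders with $N\geqslant\kappa^L$ it equals $(1+c\tau\beta\kappa^{1/p})^L$.

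The lower bound in Theorem~\ref{th:main} uses piecewise linear token maps that depend on $N$. An ordinary attention block with fixed weights does almost as well. Take $D=4$, and normalize by $y=x/\max\{1,|x|\}$. Use no MLP and two heads of weight $1/2$, with
\begin{equation}\label{eq:plain}
q_\pm(x)=(-y_1,\pm y_2),\qquad k_\pm(x)=(y_1,y_3),\qquad v_\pm(x)=\pm y_2\,e_3 .
\end{equation}

\begin{proposition}\label{prop:plain}
Let $F$ consist of $L$ copies of the block \eqref{eq:plain}. Under the assumptions of Theorem~\ref{th:main}, for both masks and every $0<\varepsilon\leqslant1/2$,
\[
\Lip_p(F)\geqslant\tfrac12\,\Sigma_{\kappa^{1-\varepsilon}}(\varepsilon/18),
\]
where the subscript means that $\kappa^{1-\varepsilon}$ replaces $\kappa$ in \eqref{eq:reach}.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:plain}.
\end{proof}

\subsection{Comparison with existing bounds}

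For one head on a ball, Castin et al.~\cite{castin} give the two bounds
\[
\sqrt3\,\|W^V\|_2\big(\beta^2(4N+1)+N\big)^{1/2}\quad\text{and}\quad\|W^V\|_2(1+3\beta)e^{2\beta}.
\]
Yudin et al.~\cite{yudin} improve the first to $\|W^V\|_2(1+2\beta)\sqrt N$. One can also multiply maximum-norm bounds such as those of \cite{emadi} and convert to the Frobenius norm at the end. Table~\ref{tab:compare} shows what these approaches give at depth $L$.

\begin{table}[h]
\centering
\caption{Euclidean Lipschitz bounds for $L$ blocks with $\tau=1$.}\label{tab:compare}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ll}
\toprule
Product of bounds for single blocks \cite{castin,yudin} & $O(\beta)^L\min\{N^{L/2},e^{2\beta L}\}$\\
Through the maximum norm \cite{emadi} & $O(\beta)^L\sqrt N$\\
Theorem~\ref{th:main}, decoders & $\Theta(\beta)^L\min\{\sqrt N,e^{\beta L}\}$\\
Theorem~\ref{th:main}, encoders & $\Theta(\beta)^L\min\{\sqrt N,e^{\beta}\}$\\
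\bottomrule
\end{tabular}
\end{table}

No improvement for a single block could give Theorem~\ref{th:main}. Even the optimal constant of one block, raised to the power $L$, is $\Theta(\beta)^L\min\{\sqrt N,e^\beta\}^L$ for both masks.

The masks separate only when $N>e^{2\beta}$, that is, for long contexts or bounded logits. The worst-case $\beta$ of common pretrained models is far too large for this \cite{castin}. In that range, Theorem~\ref{th:main} says that the factor $\sqrt N$ occurs exactly once, and Theorem~\ref{th:local} is the tool for an individual input.

\section{Sensitivity in long contexts}

\paragraph{\textbf{Continuous depth.}}
The standard continuous model \cite{geshkovski,karagodin} moves tokens on the unit sphere of $\R^D$ by
\begin{equation}\label{eq:flow}
\dot x_i=(I-x_ix_i^\top)\sum_{j\in S_i}P_{ij}V_tx_j,\qquad P_{ij}\propto e^{\beta\langle x_i,A_tx_j\rangle}.
\end{equation}
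Here $A_t,V_t$ are continuous in $t$ and have spectral norm at most one. Without a mask, the mean-field equation replaces the sums by integrals against the current law $\mu_t$ of a token. It is well posed, since its field is Lipschitz in the token and in the law. Let $W_p$ denote the Wasserstein distance for the Euclidean metric.

\begin{theorem}\label{th:flow}
Let $T>0$.
\begin{enumerate}
\item[(i)] Without a mask, any two mean-field solutions satisfy, for $1\leqslant p<\infty$,
\[
W_p(\mu_T,\mu'_T)\leqslant e^{2\beta/p+(2+3\beta)T}\,W_p(\mu_0,\mu'_0).
\]
In general the constant cannot be smaller than $e^{\beta T}$.
\item[(ii)] With the causal mask, the time-$T$ map of \eqref{eq:flow} has Euclidean Lipschitz constant at most $\exp(5\beta e^\beta T)$ for every $N$. For $D=2$, $A_t=-I$ and $V_t=I$, the supremum of this constant over $N$ is at least $\frac12\exp\big((e^\beta/5-1)T\big)$.
\end{enumerate}
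\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:flow}.
\end{proof}

For $D\geqslant3$, the empirical measure of $N$ independent tokens has expected $W_1$ error $O_D(N^{-1/D})$ \cite{fournier}. By (i), the unmasked particle system therefore follows the mean-field equation on $[0,T]$ when $\beta=\gamma\log N$ and $\gamma<1/(D(2+3T))$. This holds for all weights and all initial laws. A doubly exponential constant allows only $\beta=O(\log\log N)$.

\paragraph{\textbf{Finite depth.}}
Here the critical $\gamma$ can be found exactly. We look at the last token, which sees the whole input under both masks. Let
\[
\mathsf{Rep}=\sup|F(X)_N-F(X')_N|,
\]
where $F\in\cT(\beta,\tau,L)$ and $X'$ is obtained from $X$ by replacing one token, other than the last, by an arbitrary vector.

For a probability measure $\mu$ on $\R^D$, define the infinite-context model as follows. Put $\Phi^0_\mu(x)=x$. To get $\Phi^\ell_\mu(x)$, apply block $\ell$ to $\Phi^{\ell-1}_\mu(x)$, with the sums over $S_i$ replaced by integrals against the image of $\mu$ under $\Phi^{\ell-1}_\mu$. Let
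\[
\mathsf{Samp}=\sup\E\,|F(X)_N-\Phi^L_\mu(x_N)|,
\]
where $x_1,\dots,x_N$ are independent with law $\mu$, and the supremum is over $F\in\cT(\beta,\tau,L)$ and $\mu$.

\begin{theorem}\label{th:context}
Put $\Gamma=(1+11\tau\beta)^L$. For all $N\geqslant2$,
\begin{align*}
\text{encoders:}&&\mathsf{Rep}&\leqslant2\Gamma\,\kappa/N,&\mathsf{Samp}&\leqslant C\,\Gamma\,(\kappa/N)^{1/2},\\
\text{decoders:}&&\mathsf{Rep}&\leqslant\Gamma\,(\kappa^L/N)^{1/2},&\mathsf{Samp}&\leqslant C\,\Gamma\,(\kappa^L/N)^{1/4}.
\end{align*}
Now fix $L$, take $\tau=1$ and $\beta=\gamma\log N$, and let $N\to\infty$. Put $\gamma_*=1/2$ for encoders and $\gamma_*=1/(2L)$ for decoders. If $0<\gamma<\gamma_*$, then $\mathsf{Rep}$ and $\mathsf{Samp}$ tend to zero. If $\gamma>\gamma_*$, then each has limit inferior at least $2$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:context}.
\end{proof}

\section{Conclusion}

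The Lipschitz constant of a transformer combines a gain of order $\tau\beta$ per layer with the number of tokens that a perturbation can reach. Encoders attain their full reach in one layer. In decoders the reach can grow by a factor $e^{2\beta}$ at each layer. This difference determines the worst-case constant, the stability of the continuous model and the critical logit scale in long contexts. At a given input, the weighted rollout extracts what the attention maps imply about the Jacobian. Our lower bounds concern worst-case weights and inputs, and we have not measured how close trained models come to them.

\begin{thebibliography}{99}
\bibitem{abnar} Abnar, S., Zuidema, W.: Quantifying attention flow in transformers. ACL (2020)
\bibitem{glasses} Barbero, F., et al.: Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267 (2024)
\bibitem{sinks} Barbero, F., et al.: Why do LLMs attend to the first token? arXiv:2504.02732 (2025)
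\bibitem{bruno} Bruno, G., Pasqualotto, F., Agazzi, A.: A multiscale analysis of mean-field transformers in the moderate interaction regime. NeurIPS (2025), arXiv:2509.25040
\bibitem{castin} Castin, V., Ablin, P., Peyr\'e, G.: How smooth is attention? ICML (2024), arXiv:2312.14820
\bibitem{chaos} Chen, S., Lin, Z., Liu, K., Rigollet, P.: Propagation of chaos in contextual flow maps. arXiv:2605.16747 (2026)
\bibitem{critical} Chen, S., Lin, Z., Polyanskiy, Y., Rigollet, P.: Critical attention scaling in long-context transformers. arXiv:2510.05554 (2025)
\bibitem{chowdhury} Chowdhury, B.D.: Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123 (2026)
\bibitem{duerinckx} Duerinckx, M., Geshkovski, B., Rossi, S.: Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213 (2026)
\bibitem{emadi} Emadi, S.M.: Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849 (2026)
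\bibitem{fournier} Fournier, N., Guillin, A.: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields 162, 707--738 (2015)
\bibitem{ganguly} Ganguly, S., Sengupta, A.M.: Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942 (2026)
\bibitem{geshkovski} Geshkovski, B., Letrouit, C., Polyanskiy, Y., Rigollet, P.: A mathematical perspective on transformers. Bull. Amer. Math. Soc. 62 (2025)
\bibitem{hahn} Hahn, M.: Theoretical limitations of self-attention in neural sequence models. Trans. Assoc. Comput. Linguist. 8, 156--171 (2020)
\bibitem{hlp} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
\bibitem{huan} Huan, C., Yuan, H.: An adjoint-sensitivity framework for lost-in-the-middle phenomena in causal residual transformers. arXiv:2607.17696 (2026)
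\bibitem{karagodin} Karagodin, N., Polyanskiy, Y., Rigollet, P.: Clustering in causal attention masking. NeurIPS (2024)
\bibitem{kim} Kim, H., Papamakarios, G., Mnih, A.: The Lipschitz constant of self-attention. ICML (2021), arXiv:2006.04710
\bibitem{pales} P\'ales, Z., Pasteczka, P.: Estimating the Hardy constant of nonconcave homogeneous quasideviation means. Ann. Math. Sil. 38, 78--92 (2024)
\bibitem{pinelis} Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679--1706 (1994)
\bibitem{sznitman} Sznitman, A.-S.: Topics in propagation of chaos. Lecture Notes in Math. 1464, Springer (1991)
\bibitem{yudin} Yudin, N., Kudriashov, S., Gaponov, A., Rakhuba, M.: Pay attention to attention distribution: a new local Lipschitz bound for transformers. arXiv:2507.07814 (2025)
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:products}}\label{app:products}

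\paragraph{Encoders.}
An admissible row that sees all $N$ tokens has entries at most $\kappa/N$. By Jensen's inequality, such a row satisfies
\begin{equation}\label{eq:row}
|(Pu)_i|\leqslant(\kappa/N)^{1/p}\|u\|_p .
\end{equation}
Stochastic matrices do not increase the maximum norm, so $\|P_r\cdots P_1u\|_p\leqslant N^{1/p}\|P_1u\|_\infty$. With \eqref{eq:row}, this gives the bound $\kappa^{1/p}$. With the Cauchy--Schwarz inequality it gives, for any stochastic matrices,
\begin{equation}\label{eq:firstfactor}
\|P_r\cdots P_1\|_2\leqslant\sqrt N\max_i\|(P_1)_{i,:}\|_2 .
\end{equation}
We bound a row $\pi$ as in the Kantorovich inequality. Its entries lie in some interval $[a,\kappa a]$. Summing $(\pi_j-a)(\kappa a-\pi_j)\geqslant0$ over $j$ yields
\[
N\|\pi\|_2^2\leqslant(1+\kappa)Na-\kappa(Na)^2\leqslant\frac{(1+\kappa)^2}{4\kappa}=\cosh^2\beta .
\]
For the converse, let $\pi$ be proportional to $\kappa$ on $\lfloor N/(1+\kappa)\rfloor$ entries and to $1$ on the others. The matrix $P=\one\pi^\top$ satisfies $P^r=P$, and $\|P\|_2=\sqrt N\|\pi\|_2\to\cosh\beta$ as $N\to\infty$.

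\paragraph{Decoders, upper bound.}
It suffices to treat one matrix $P$ and a nonzero $u\geqslant0$. We adapt the level-set proof of Doob's maximal inequality. Put $y_i=\max_{n\geqslant i}(Pu)_n$. For $\lambda>0$, the set $\{i:y_i>\lambda\}$ is empty or equals $[n]$ for some $n$ with $(Pu)_n>\lambda$. In the second case, row $n$ is proportional to weights $\omega_j\in[1,\kappa]$, and
\[
0<\sum_{j\leqslant n}\omega_j(u_j-\lambda)\leqslant\sum_{j\leqslant n}(u_j-\lambda)+(\kappa-1)\sum_j(u_j-\lambda)_+ .
\]
In both cases,
\[
\lambda\,\#\{j:y_j>\lambda\}\leqslant\sum_{j:\,y_j>\lambda}u_j+(\kappa-1)\sum_j(u_j-\lambda)_+ .
\]
Multiply by $p(p-1)\lambda^{p-2}$, integrate over $\lambda>0$ and apply H\"older's inequality:
\[
(p-1)\|y\|_p^p\leqslant p\,\|u\|_p\|y\|_p^{p-1}+(\kappa-1)\|u\|_p^p .
\]
The left side of \eqref{eq:chi} increases from $0$ to $\infty$ on $[1,\infty)$. Therefore $\|Pu\|_p\leqslant\|y\|_p\leqslant\chi_p\|u\|_p$.

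Equation \eqref{eq:chi} can be written as $(p-1)\chi_p^{p-1}(\chi_p-p')=\kappa-1$. For $p\geqslant2$ this gives $0<(\chi_p-p')^p\leqslant\kappa$. Hence $\chi_p\leqslant2+\kappa^{1/p}\leqslant3\kappa^{1/p}$.

\paragraph{Decoders, lower bound.}
Write $\chi=\chi_p$. Let $P$ be the infinite causal matrix whose row $i$ has weight $\kappa$ on $j\leqslant i\chi^{-p}$ and weight $1$ on the other $j\leqslant i$. For $u_j=j^{-1/p}$, comparison with integrals and \eqref{eq:chi} give
\[
\lim_{i\to\infty}\frac{(Pu)_i}{u_i}=\frac{p'\,(1+(\kappa-1)\chi^{1-p})}{1+(\kappa-1)\chi^{-p}}=\frac{p(\chi-1)}{p(\chi-1)/\chi}=\chi .
\]
Each fixed column contributes $O(1/i)=o(u_i)$ to row $i$. So $\tilde u_i\sim u_i$ implies $(P\tilde u)_i\sim\chi u_i$, and by induction $(P^ru)_i\sim\chi^ru_i$. Restriction to $[N]$ commutes with products of lower triangular matrices. Since $\sum_iu_i^p=\infty$, the ratio of the norms of $P^ru$ and $u$ on $[N]$ tends to $\chi^r$. \qed

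\section{Proof of Theorem~\ref{th:local}}\label{app:local}

\paragraph{Part (i).}
We have $|v_j-\bar v_i|\leqslant\sum_{n\neq j}P_{in}|v_j-v_n|\leqslant2(1-P_{ij})$. Let $u_j=|\dot x_j|$. Then \eqref{eq:derivative} gives
\[
|\dot{\bar v}_i|\leqslant(Pu)_i+2\beta(\cG(P)u)_i .
\]
The first two terms of \eqref{eq:block} vary by at most $(1+\tau)u_i$. So the vector of output variations of a block is at most the corresponding factor of $\cR_2$ applied to $u$. These factors are nonnegative, so the inequalities can be composed. Both claims follow.

\paragraph{Two tools.}
For a stochastic matrix $P$ and signs $\xi\in\{\pm1\}^N$, define $K=K(P,\xi)$ by
\begin{equation}\label{eq:K}
K_{ij}=P_{ij}\big(\xi_j-(P\xi)_i\big)\xi_j=P_{ij}\big(1-\xi_j(P\xi)_i\big)\geqslant0 .
\end{equation}
For independent uniform signs, $\E K_{ij}=P_{ij}(1-P_{ij})$.

Next, take $D=1$ and the input $\tilde x_i=3i$. Suppose a map into a unit ball is $1$-Lipschitz on an interval of radius at most $1/2$ around each $3i$. The gaps between these intervals have length at least $2$. Interpolating linearly across the gaps, and extending by constants outside, gives a $1$-Lipschitz map from $\R$ into the same ball. It is therefore enough to define token maps near the points $3i$.

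\paragraph{Part (ii).}
Fix a layer and a sign vector $\xi$. Let $q^h_i,k^h_i$ be the queries and keys of $F$ in that layer at the input $X$. For $|z|\leqslant1/2$, set
\begin{align*}
\tilde q_h(3i+z)&=\big(q^h_i/\sqrt2,\ 1/2,\ z\big),&\tilde v_h(3i+z)&=\xi_i/2+z,\\
\tilde k_h(3i+z)&=\big(k^h_i/\sqrt2,\ \xi_iz,\ \xi_i/2\big),&\tilde m(3i+z)&=z-\tfrac12\textstyle\sum_hw_h(P^h\xi)_i .
\end{align*}
All four maps are $1$-Lipschitz in $z$ and take values in unit balls. With parameter $2\beta$, the logits at the tokens $3i+z_i$ are
\[
\beta\langle q^h_i,k^h_j\rangle+\beta\,\xi_j(z_i+z_j).
\]
At $z=0$ the attention maps are the $P^h$, and $\tilde m$ cancels the attention output. So the block fixes $\tilde X$. By \eqref{eq:derivative}, its Jacobian $J$ there is given by
\[
(Jz)_i=(1+\tau)z_i+\tau\sum_hw_h\Big[(P^hz)_i+\frac\beta2\sum_jK(P^h,\xi)_{ij}(z_i+z_j)\Big].
\]
For random signs, $\E J=I+\tau\sum_hw_h\big(I+P^h+\frac\beta2\cG(P^h)\big)$. Choose the signs independently in different layers. Then $\E\cJ_{\tilde F}(\tilde X)$ is the product of these expectations, and so it is at least $\cR_{1/2}$. Operator norms are convex, and they are monotone on nonnegative matrices. Hence $\E\|\cJ_{\tilde F}(\tilde X)\|_p\geqslant\|\cR_{1/2}\|_p$, and some choice of signs proves the claim. \qed

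\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first compare two attention rows. The lemma is stated for a general measure because Appendix~\ref{app:flow} needs that form. Let $\pi$ be a probability measure on a space $\Omega$, let $q$ lie in a unit ball, and let $k,v$ be measurable maps from $\Omega$ to unit balls. Put
\[
\Att(q,k,v)=\frac{\int e^{\beta\langle q,k\rangle}v\,d\pi}{\int e^{\beta\langle q,k\rangle}\,d\pi}.
\]

\begin{lemma}\label{lem:two}
For two such triples there is a probability density $f$ with respect to $\pi$ such that $f(\omega)\leqslant\kappa f(\omega')$ for all $\omega,\omega'$, and
\[
|\Att(q,k,v)-\Att(q',k',v')|\leqslant\beta|q-q'|+\int f\,\big(|v-v'|+2\beta|k-k'|\big)\,d\pi .
\]
In particular, $f\leqslant\kappa$.
\end{lemma}
\begin{proof}
Interpolate the triples linearly in $s\in[0,1]$. Let $f_s$ be the attention density and $\bar v_s=\int f_sv_s\,d\pi$. Formula \eqref{eq:derivative} holds with integrals in place of sums. In the key term, use $|v_s-\bar v_s|\leqslant2$. In the query term, use $\int f_s|v_s-\bar v_s|\,d\pi\leqslant1$, which holds because the variance of $v_s$ is at most one. Integrate over $s$ and take $f=\int_0^1f_s\,ds$. Each $f_s$ satisfies the ratio bound, so $f$ does too. \qed
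\end{proof}

\paragraph{Upper bound.}
Apply one block to two inputs. Let $d$ and $d^+$ be the vectors of distances between corresponding tokens before and after the block. The queries, keys and values of token $j$ differ by at most $d_j\wedge2=\min\{d_j,2\}$. Apply Lemma~\ref{lem:two} to each row $i$, with $\pi$ uniform on $S_i$, and average over the heads. Since $\beta\geqslant1$, we obtain an admissible matrix $\bar P$ with
\begin{equation}\label{eq:step}
d^+\leqslant(1+2\tau\beta)\,d+3\tau\beta\,\bar P(d\wedge2)\leqslant Md,\qquad M=I+\tau\beta(2I+3\bar P).
\end{equation}
The final distances are thus at most $M_L\cdots M_1$ times the initial ones. Expand this product in powers of $\tau\beta$. The coefficient of $(\tau\beta)^r$ is a sum of $\binom Lr$ products of $r$ matrices of the form $2I+3\bar P$. By \eqref{eq:words} and the monotonicity of $n_r$, each such product has norm at most $(2+3\cdot3)^rn_r^{1/p}$. This proves $\Lambda_p\leqslant\Sigma_\kappa(11)$.

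\paragraph{Lower bound.}
We show that
\begin{equation}\label{eq:oneterm}
\Lambda_p\geqslant\binom Lr(\tau\beta/64)^r\,n_r^{1/p}\qquad(0\leqslant r\leqslant L).
\end{equation}
Multiplying by $2^{-r-1}$ and summing over $r$ then gives $\Lambda_p\geqslant\frac12\Sigma_\kappa(1/128)$. The identity network settles $r=0$, so let $r\geqslant1$.

Let $b$ be the largest integer strictly below $\kappa$. Then $b\geqslant\kappa/2$ and $\theta=(\log b)/(2\beta)<1$. Choose integers $2\leqslant s_0\leqslant\dots\leqslant s_r\leqslant N$ as follows:
\begin{itemize}
\item for decoders, $s_t=\min\{N,2b^t\}$;
\item for encoders, $s_0=\max\{2,\lceil N/b\rceil\}$ and $s_t=N$ for $t\geqslant1$.
\end{itemize}
In both cases $s_t\leqslant bs_{t-1}$. Let $u_t$ be the indicator vector of $\{2,\dots,s_t\}$. Then
\begin{equation}\label{eq:ratio}
\frac{\|u_r\|_p^p}{\|u_0\|_p^p}=\frac{s_r-1}{s_0-1}\geqslant2^{-r}n_r .
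\end{equation}
For decoders this follows from $s_r-1\geqslant s_r/2$. For encoders, either $s_0=2$ and the ratio is at least $N/2$, or $s_0-1\leqslant(N-1)/b$ and it is at least $b$.

Form $r$ consecutive groups of $\lfloor L/r\rfloor\geqslant L/(2r)$ blocks, and let the remaining blocks be identities. Let $P_t$ be the attention map with weight $b$ on the visible tokens in $[s_{t-1}]$ and weight $1$ on the other visible tokens. We use the input $\tilde x_i=3i$ of Appendix~\ref{app:local}. A block of group $t$ has one head and its own independent random signs $\xi$. For small $|z|$, set
\[
q=1,\quad k(3i+z)=\pm\theta+\xi_iz,\quad v(3i+z)=\xi_i,\quad m(3i+z)=-(P_t\xi)_i,
\]
with the plus sign exactly when $i\leqslant s_{t-1}$. This block fixes $\tilde X$, where its attention map is $P_t$ and its Jacobian is $I+\tau\beta K(P_t,\xi)$. Write $\bar K_t=\E K(P_t,\xi)$.

Consider a row $i$ of $P_t$ with $2\leqslant i\leqslant s_t$. It sees at most $s_t\leqslant bs_{t-1}$ tokens, and it sees either all of $[s_{t-1}]$ or nothing outside that set. So it puts mass at least $1/2$ on $[s_{t-1}]$. This mass is shared equally by at least two tokens. Each of them therefore has probability at most $1/2$, and those other than the first carry at least $1/4$ in total. Hence $\bar K_tu_{t-1}\geqslant u_t/8$.

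The expected Jacobian of group $t$ is at least $\frac L{2r}\tau\beta\bar K_t$. By independence,
\[
\E\cJ_F(\tilde X)\,u_0\geqslant\Big(\frac{L\tau\beta}{16r}\Big)^ru_r .
\]
Now use convexity of the norm, \eqref{eq:ratio}, $2^{-r/p}\geqslant2^{-r/2}$, $\binom Lr\leqslant(eL/r)^r$ and $16e\sqrt2<64$. This proves \eqref{eq:oneterm}.

Finally, let $\tau=1$. Then $\Sigma_\kappa(11)\leqslant(12\beta)^Ln_L^{1/p}$, and the term $r=L$ of the lower bound is at least $(\beta/256)^Ln_L^{1/p}$. \qed

\section{Proof of Proposition~\ref{prop:plain}}\label{app:plain}

Put $\kappa'=\kappa^{1-\varepsilon}\geqslant e$, and let $n_r'$ be the reach defined with $\kappa'$. For $b\in[1,\kappa']$, define $\alpha\geqslant0$ by $e^{2\beta\alpha^2}=b$, so that $\alpha^2\leqslant1-\varepsilon$. Given sign vectors $\sigma$ and $\xi$, consider the tokens
\[
x_j=\big(\alpha\sigma_j,\ \sqrt\varepsilon\,\xi_j,\ \xi_jz_j,\ \sqrt{1-\varepsilon-\alpha^2}\,\big),\qquad z\in\R^N .
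\]
The block changes only third coordinates, so it acts on $z$. At $z=0$ the tokens are unit vectors, and normalization changes them by $O(|z|^2)$. The logits of the two heads are therefore
\[
\beta\big(-\alpha^2\sigma_i\sigma_j\pm\sqrt\varepsilon\,\xi_i\xi_jz_j\big)+O(|z|^2).
\]
At $z=0$ both heads have the same map $P$, with weight $b$ where $\sigma_j\neq\sigma_i$ and weight $1$ where $\sigma_j=\sigma_i$. Let $K=K(P,\xi)$. By \eqref{eq:derivative}, the third coordinates of the outputs of the heads are
\[
\pm\sqrt\varepsilon\,(P\xi)_i+\varepsilon\beta\,\xi_i(Kz)_i+O(|z|^2).
\]
The constant terms cancel. So the block fixes $z=0$ and has derivative $I+\varepsilon\tau\beta K$ there. Since $K\geqslant0$, we get $\Lip_p(F)\geqslant\binom Lr(\varepsilon\tau\beta)^r\|K^r\|_p$ for every $r$. It remains to choose $b,\sigma,\xi$ so that
\[
\|K^r\|_p\geqslant9^{-r}(n'_r)^{1/p}\qquad(r\geqslant1).
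\]
Summation with weights $2^{-r-1}$ then completes the proof.

\paragraph{Decoders.}
Take $b=\lfloor\kappa'\rfloor\geqslant\max\{2,\kappa'/2\}$ and $s_t=\min\{N,2b^t\}$. Call $\{1,2\}$ level $0$ and $(s_{t-1},s_t]$ level $t$. Put $\sigma_j=(-1)^t$ on level $t$, and $\xi_j=(-1)^j$.

Let row $i$ lie on level $t\geqslant1$. Level $t-1$ has at least $(1-1/b)s_{t-1}$ tokens, each of weight $b$. Level $t$ has at most $(b-1)s_{t-1}$ tokens, each of weight $1$. So row $i$ puts mass at least $1/2$ on $[s_{t-1}]$. Earlier rows put all their mass there. Thus
\begin{equation}\label{eq:cascade}
P\one_{[s_{t-1}]}\geqslant\tfrac12\one_{[s_t]} .
\end{equation}
Tokens $2j-1$ and $2j$ lie on the same level and have opposite signs $\xi$. Hence $(P\xi)_i=0$ for even $i$, and $|(P\xi)_i|=P_{ii}\leqslant1/i$ for odd $i$. For $i\geqslant2$ we therefore have $K_{ij}\geqslant\frac23P_{ij}$, and also $P_{i1}=P_{i2}$. With $u_t$ the indicator of $\{2,\dots,s_t\}$, \eqref{eq:cascade} now gives $Ku_{t-1}\geqslant u_t/6$. As in \eqref{eq:ratio}, it follows that $\|K^r\|_p\geqslant(6\sqrt2)^{-r}(n_r')^{1/p}$.

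\paragraph{Encoders.}
Take $s=\lceil N/(1+\kappa')\rceil\leqslant\lceil N/3\rceil\leqslant N/2$ and $b=(N-s)/s\in[1,\kappa']$. Then $b\geqslant N/(2s)\geqslant n_1'/4$. Let $\sigma=\xi$ equal $1$ on $[s]$ and $-1$ elsewhere. A row $i>s$ puts mass $1/2$ on each of the two groups. So $(P\xi)_i=0$, and row $i$ of $K$ equals row $i$ of $P$. It follows that $K^r\one_{[s]}\geqslant2^{-r}\one_{[N]\setminus[s]}$, and $\|K^r\|_p\geqslant2^{-r}b^{1/p}\geqslant4^{-r}(n'_r)^{1/p}$. \qed

\section{Proof of Theorem~\ref{th:flow}}\label{app:flow}

\paragraph{Part (i).}
Let $\pi$ be an optimal coupling of $\mu_0$ and $\mu'_0$. For $\omega=(x_0,x_0')$, let $d_t(\omega)=|x_t-x_t'|$ be the distance between the two trajectories. We follow the quantity
\[
\Delta_t=\sup\Big\{\int f\,d_t\,d\pi:\ 0\leqslant f\leqslant\kappa,\ \int f\,d\pi=1\Big\},
\]
known in risk theory as a conditional value at risk. For unit vectors, $\|xx^\top-x'x'^\top\|_2\leqslant|x-x'|$. Together with Lemma~\ref{lem:two}, applied with $q=A_t^\top x_t$, this gives
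\[
d_t\leqslant d_0+\int_0^t\big((1+\beta)d_s+(1+2\beta)\Delta_s\big)\,ds .
\]
Integrate against $f$ and take the supremum. We get $\Delta_t\leqslant\Delta_0+(2+3\beta)\int_0^t\Delta_s\,ds$, so $\Delta_t\leqslant e^{(2+3\beta)t}\Delta_0$. Substituting this back and using Gr\"onwall's lemma again,
\[
d_T\leqslant e^{(1+\beta)T}d_0+\big(e^{(2+3\beta)T}-e^{(1+\beta)T}\big)\Delta_0 .
\]
Jensen's inequality gives $\Delta_0\leqslant\kappa^{1/p}\|d_0\|_{L^p(\pi)}$. Taking $L^p(\pi)$ norms proves the estimate.

For the lower bound, take $D=2$ and $A_t=V_t=e_2e_1^\top$. Let $\mu^z$ be uniform on the two points $(\pm\sqrt{1-z^2},z)$. The flow preserves this family, with
\[
\dot z=(1-z^2)^{3/2}\tanh\big(\beta z\sqrt{1-z^2}\big)=\beta z+O(z^3).
\]
Since $W_p(\mu^z,\mu^0)=|z|+O(z^2)$, the constant is at least $e^{\beta T}$.

\paragraph{Part (ii).}
Let $d$ be the vector of distances between two solutions at some time. By Lemma~\ref{lem:two}, the differences of their velocities are at most $(1+\beta)d+(1+2\beta)\bar Pd$ for an admissible $\bar P$. By Theorem~\ref{th:products}, $\|d\|_2$ grows at exponential rate at most
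\[
1+\beta+(1+2\beta)(1+e^\beta)\leqslant5\beta e^\beta .
\]

For the lower bound, fix $r\geqslant0$, and take $b=\lfloor\kappa\rfloor$ and $N=2b^r$. Define levels and signs $\sigma$ as in Appendix~\ref{app:plain}. The configuration $x_j=\sigma_je_1$ is an equilibrium. Its attention map $P$ has weight $\kappa\geqslant b$ on opposite signs, so \eqref{eq:cascade} holds. Hence $\|P^r\|_2\geqslant(\sqrt b/2)^r$.

Use the coordinates $x_j=(\sigma_j\sqrt{1-z_j^2},z_j)$. The logits change by $O(|z|^2)$, so the linearization of \eqref{eq:flow} is $\dot z=(P-B)z$. Here $B$ is diagonal, with $B_{ii}=\sigma_i(P\sigma)_i\leqslant1$. Consequently,
\[
e^{T(P-B)}=e^{-T}e^{T(P+I-B)}\geqslant e^{-T}\,T^rP^r/r! .
\]
The supremum over $N$ of the Lipschitz constant is thus at least $e^{-T}(T\sqrt b/2)^r/r!$ for every $r$. Summing with weights $2^{-r-1}$ gives $\frac12\exp(T\sqrt b/4-T)$. Finally, $\sqrt b\geqslant\sqrt{\kappa-1}\geqslant\frac45e^\beta$. \qed

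\section{Proof of Theorem~\ref{th:context}}\label{app:context}

We expand products of the matrices $M=(1+2\tau\beta)I+3\tau\beta\bar P$ from \eqref{eq:step} into words in the admissible matrices. Suppose each word with $r$ admissible factors contributes at most $3^ra$. Then a product of $n$ matrices $M$ contributes at most $(1+11\tau\beta)^na$. For decoders, \eqref{eq:row} and Theorem~\ref{th:products} give
\begin{equation}\label{eq:last}
(P_r\cdots P_1u)_N\leqslant3^{r-1}(\kappa^r/N)^{1/p}\|u\|_p\qquad(r\geqslant1,\ p\geqslant2).
\end{equation}

\paragraph{Replacement.}
Suppose token $j\neq N$ is replaced, and let $d^\ell$ be the vector of distances after $\ell$ blocks. Put $g^0=2e_j$ and $g^\ell=M_\ell g^{\ell-1}$, so that $g^\ell_j\geqslant2$. By induction, the first inequality in \eqref{eq:step} gives $d_i^\ell\leqslant g_i^\ell$ for all $i\neq j$, and hence $d^\ell\wedge2\leqslant g^\ell$.

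It remains to bound $g^L_N$. The empty word contributes nothing. For encoders, every other word contributes at most $\|P_1g^0\|_\infty\leqslant2\kappa/N$. For decoders, \eqref{eq:last} with $p=2$ bounds its contribution by $3^r(\kappa^L/N)^{1/2}$. Both bounds on $\mathsf{Rep}$ follow.

\paragraph{Sampling.}
We couple the tokens with independent copies of the limit, as in \cite{sznitman}. Put $y_i^\ell=\Phi^\ell_\mu(x_i)$. Let $d_i^\ell$ be the distance from $y_i^\ell$ to the true state of token $i$ after $\ell$ blocks. Let $\eta_i^\ell$ be the distance from $y_i^\ell$ to the $i$th output of block $\ell$ on the input $(y^{\ell-1}_j)_j$. By \eqref{eq:step}, $d^\ell\leqslant M_\ell d^{\ell-1}+\eta^\ell$. Since $d^0=0$,
\begin{equation}\label{eq:duhamel}
d^L\leqslant\sum_{\ell=1}^LM_L\cdots M_{\ell+1}\,\eta^\ell .
\end{equation}
We claim that, for $p\geqslant2$,
\begin{equation}\label{eq:noise}
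\|\eta^\ell_i\|_{L^p}\leqslant C\tau\min\Big\{1,\sqrt{p\kappa/|S_i|}\Big\}.
\end{equation}
We use the following case of \cite[Theorem~4.1]{pinelis}. Independent centered vectors $Z_j$ in a Hilbert space, with $|Z_j|\leqslant a$, satisfy
\[
\Big\|\sum_jZ_j\Big\|_{L^p}\leqslant C\Big(\sqrt{p\textstyle\sum_j\E|Z_j|^2}+pa\Big).
\]
Fix a head, put $n=|S_i|$ and condition on $x_i$. Let $f_j$ be $e^{\beta\langle q_i,k_j\rangle}$ divided by the infinite-context normalizer, and let $\bar v$ be the infinite-context output of the head. Set
\[
U=\frac1n\sum_{j\in S_i}f_j(v_j-\bar v),\qquad Z=\frac1n\sum_{j\in S_i}f_j .
\]
The error of the head is $U/Z$, and its norm is at most $2$. From $U/Z=U+(1-Z)U/Z$ we get $|U/Z|\leqslant|U|+2|Z-1|$. The terms $f_j(v_j-\bar v)$ and $f_j-1$ are bounded by $2\kappa$. For $j\neq i$ they are independent and centered, with second moments at most $4\kappa$, because $\E f_j^2\leqslant\kappa\,\E f_j=\kappa$. Hence
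\[
\|U/Z\|_{L^p}\leqslant C\big(\sqrt{p\kappa/n}+p\kappa/n\big).
\]
Combining this with $|U/Z|\leqslant2$ and averaging over the heads proves \eqref{eq:noise}.

For encoders, take $p=2\beta$, so that $\kappa^{1/p}=e$. By Theorem~\ref{th:products}, $\|M_L\cdots M_{\ell+1}\|_p\leqslant e(1+11\tau\beta)^{L-\ell}$ for every sample. The tokens are exchangeable, so \eqref{eq:duhamel} and \eqref{eq:noise} give
\[
\E d^L_N\leqslant\Big(\frac1N\,\E\|d^L\|_p^p\Big)^{1/p}\leqslant C\tau\sqrt{\beta\kappa/N}\,\sum_{\ell=1}^L(1+11\tau\beta)^{L-\ell}.
\]
The last sum is at most $\Gamma/(11\tau\beta)$, which proves the bound.

For decoders, take $p=4$. By \eqref{eq:noise},
\[
\E\|\eta^\ell\|_4^4\leqslant C\tau^4\sum_{i\geqslant1}\min\{1,\kappa^2/i^2\}\leqslant C\tau^4\kappa .
\]
A word in \eqref{eq:duhamel} has $r\leqslant L-1$ admissible factors. Its expected contribution to coordinate $N$ is at most $C\tau\,3^r(\kappa^{r+1}/N)^{1/4}$. This follows from \eqref{eq:last} if $r\geqslant1$, and from \eqref{eq:noise} if $r=0$. Summing over words and over $\ell$ proves the bound.

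For $\tau=1$ and $\beta=\gamma\log N$, we have $\kappa=N^{2\gamma}$ and $\Gamma=O((\log N)^L)$. So the bounds tend to zero when $\gamma<\gamma_*$.

\paragraph{Failure above the threshold.}
It suffices to treat decoders. For encoders, use the example with $L=1$ followed by identity blocks, since the last row of a first block does not depend on the mask.

Index coordinates by $0,\dots,L$. Input tokens have $\pm1$ in coordinate $0$ and zeros elsewhere. Block $\ell$ has one head and $m=0$. Its query is $1$, its key $k(x)$ is coordinate $\ell-1$ clipped to $[-1,1]$, and its value is $k(x)e_\ell$. Write coordinate $\ell$ of token $i$ after $\ell$ blocks as $2\zeta_i^\ell-1$. Then $\zeta^\ell=\cS\zeta^{\ell-1}$, where
\[
(\cS\zeta)_i=\frac{\sum_{j\leqslant i}\kappa^{\zeta_j}\zeta_j}{\sum_{j\leqslant i}\kappa^{\zeta_j}} .
\]
By causality we may work with infinite sequences. Say that $\zeta\in[0,1]^{\mathbb N}$ has a \emph{$(t,\delta)$-front} if $\zeta_i\geqslant1-\delta$ for $i\leqslant\lceil\kappa^{t-\delta}\rceil$ and $\zeta_i\leqslant\delta$ for $i>\kappa^{t+\delta}$.

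\begin{lemma}\label{lem:front}
Let $t\geqslant0$, $0<\delta\leqslant1/6$ and $3\kappa^{-\delta}\leqslant\delta$. If $\zeta$ has a $(t,\delta)$-front, then $\cS\zeta$ has a $(t+1,6\delta)$-front.
\end{lemma}
\begin{proof}
Let $i\leqslant\lceil\kappa^{t+1-6\delta}\rceil\leqslant2\kappa^{t+1-6\delta}$. If $i\leqslant\lceil\kappa^{t-\delta}\rceil$, all visible entries are at least $1-\delta$. Otherwise the total weight is at least $\kappa^{t-\delta}\kappa^{1-\delta}$. The entries below $1-4\delta$ have total weight at most
\[
\kappa^{t+\delta}\kappa^{1-4\delta}+i\kappa^\delta\leqslant3\kappa^{t+1-3\delta}.
\]
Their share is at most $3\kappa^{-\delta}\leqslant\delta$. So $(\cS\zeta)_i\geqslant1-5\delta$.

Now let $i>\kappa^{t+1+6\delta}$. The total weight is at least $i$, and the entries above $\delta$ weigh at most $\kappa^{t+1+\delta}$ together. So $(\cS\zeta)_i\leqslant\delta+\kappa^{-5\delta}\leqslant2\delta$. \qed
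\end{proof}

Suppose $\gamma>1/(2L)$. Then $N=\kappa^\rho$ with $\rho=1/(2\gamma)<L$. Fix $\delta>0$ with $6^L\delta<\min\{1,L-\rho\}$, and let $N$ be large.

For replacement, the sequence $\zeta^0=(1,0,0,\dots)$ has a $(0,\delta)$-front. Applying Lemma~\ref{lem:front} $L$ times gives $\zeta^L_N\geqslant1-6^L\delta$. The sequence $\zeta^0=0$ gives $\zeta^L_N=0$. Hence $\mathsf{Rep}\geqslant2(1-6^L\delta)$.

For sampling, negate the value map of the first block, so that $\zeta^1=1-\cS\zeta^0$. Let the $\zeta_i^0$ be independent Bernoulli variables with mean $\kappa^{\delta-1}$. Outside an event of probability at most $2\kappa^{-\delta}$, the first $\lceil\kappa^{1-2\delta}\rceil$ of them vanish, and then $\zeta^1=1$ at those positions. By Chernoff's bound, outside an event of probability at most
\[
\sum_{i>\kappa^{1+2\delta}}\exp(-i\kappa^{\delta-1}/8)\leqslant(1+8\kappa)\exp(-\kappa^{3\delta}/8),
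\]
every prefix of length $i>\kappa^{1+2\delta}$ contains at least $i\kappa^{\delta-1}/2$ ones. Then $\zeta_i^1\leqslant2\kappa^{-\delta}$ at those positions.

So with probability tending to one, $\zeta^1$ has a $(1,2\delta)$-front, and Lemma~\ref{lem:front} gives $\zeta^L_N\geqslant1-6^L\delta$. In the infinite-context model, $\zeta^1$ is the same for all tokens and is at most $\kappa^{-\delta}$. Later blocks copy this value. Thus $\liminf\mathsf{Samp}\geqslant2(1-6^L\delta)$. Letting $\delta\to0$ completes the proof. \qed

\end{document}
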